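\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Second-Order Risk and the Deficiency of Maximum Likelihood for
$r$-Largest Generalized Extreme-Value Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $r$-largest generalized extreme-value ($r$GEV) model with shape
$k=-\gamma<1/2$, the inverse Fisher information bounds the asymptotic risk of
estimators. We ask how closely $n$ blocks allow this bound to be approached,
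and whether maximum likelihood comes closest. For $1/4<k<1/2$ and every fixed
$r$, we find the second term of the local minimax mean squared error of any
smooth functional, with its exact constant. Its relative order is
$n^{1-1/(2k)}$, in place of the classical $n^{-1}$. Neither the maximum
likelihood estimator nor any function of it attains this constant for the
shape, the endpoint, or all but at most two return levels. An explicit
correction that uses the largest observation does attain it, and saves a
number of blocks proportional to $n^{2-1/(2k)}$. The threshold is sharp: for
$0<k\le1/4$, at most a power of $\log n$ blocks can be saved. The results
cover block maxima, and hence the three-parameter Weibull family.
\end{abstract}

\section{Introduction}

First-order likelihood theory for the generalized extreme-value (GEV) family
has a single threshold, $k=1/2$. Smith (1985) identified it, and B\"ucher and
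Segers (2017) proved that below it the family is differentiable in quadratic
mean and the maximum likelihood estimator (MLE) is asymptotically normal and
efficient. Dombry and Ferreira (2019) and Carl et al.\ (2025) treat block
maxima that are only approximately GEV. For the $r$GEV model of Smith (1986)
and Tawn (1988), Park et al.\ (2026) showed that the regularity threshold is
the same for all $r$. They proved the information identity and a local
asymptotic minimax bound, and tabulated that bound up to $k=0.4$.

Their information identity rests on the integrability of the Hessian of the
log-likelihood. For $k\ge1/4$, however, the Hessian has infinite variance, so
the statistical curvature of Efron (1975) is infinite. This matters when
efficient estimators are compared. In smooth models the bias-adjusted MLE is
second-order efficient (Ghosh and Subramanyam, 1974; Pfanzagl and Wefelmeyer,
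1978), and competitors save only a bounded number of observations. That theory
gives no answer in the upper part of the regular range. Higher-order
likelihood methods for extremes, such as those examined by Belzile and Davison
(2022), also come from the smooth theory.

The closest precedents concern other singularities. The MLE of a Laplace
location loses an unbounded amount of information (Fisher, 1934), and Akahira
and Takeuchi (1995) develop higher-order comparisons for densities with cusps
or jumps. Hall and Wang (2005) study Bayesian alternatives to the MLE of an
endpoint. Gupta et al.\ (2022) give finite-sample bounds for location
estimation through the Fisher information of a Gaussian-smoothed density. We
know of no sharp second-order risk bound for a moving endpoint with finite
information and infinite curvature, even when $r=1$.

This paper gives such a bound. We expand the risks of the MLE and of a
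corrected estimator (Theorem~\ref{thm:risk}), and show that the first is
optimal among functions of the MLE while the second is optimal among all
estimators (Theorem~\ref{thm:lower}). The gap between them is an unbounded
deficiency in the sense of Hodges and Lehmann (1970)
(Corollary~\ref{cor:def}).

The second-order term comes from a rare event: one block maximum falls within
a few standard errors of the endpoint. On that event the local likelihood is a
Gaussian function times a power. The MLE takes its mode, whereas squared loss
calls for its mean, as in Pitman (1939). Our lower bound refines the van Trees
inequality (Gill and Levit, 1995) by a data-dependent weight, a device of
Bobrovsky et al.\ (1987), which we concentrate on the rare event.

Notation is fixed in Section~\ref{sec:model} and the theorems are in
Section~\ref{sec:results}. Section~\ref{sec:r} makes the role of $r$ explicit.
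Proofs follow in Section~\ref{sec:proofs}, except for two lemmas left to the
appendices.

\section{The $r$GEV model with a finite endpoint}
\label{sec:model}

Fix $r\ge1$ and let $0<k<1/2$. In place of location $\mu$, scale $\sigma$ and
shape $k$ we use
\[
\theta=(\omega,\beta,\alpha),\qquad \omega=\mu+\sigma/k,\quad
e^\beta=(k/\sigma)^{1/k},\quad\alpha=1/k,
\]
and we put $\Theta=\{\alpha>2\}$ and $\nu=\alpha-1$. With $y_j=\omega-x_j$,
the density $p_\theta$ of one block has logarithm
\begin{equation}
\ell_\theta=r(\beta+\log\alpha)+\nu\sum_{j=1}^r\log y_j-e^\beta y_r^\alpha,
\qquad 0<y_1<\dots<y_r.
\label{eq:ll}
\end{equation}
Under $\theta$, the variables $T_j=e^\beta y_j^\alpha$ are partial sums of
independent standard exponentials. We observe $n$ independent blocks and write
$M_n$ for the largest observation.

We use the following facts from Park et al.\ (2026, Section~3), which are
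unaffected by reparametrization. The score $\dot\ell_\theta$ is centered, its
covariance $I=I_r(\theta)$ is finite and positive definite, and
$I=-\E_\theta\ddot\ell_\theta$. The score is a linear combination, with smooth
coefficients, of $1$, $T_j^{-k}$, $\log T_j$, $T_r$, $T_r^{1-k}$ and
$T_r\log T_r$. Its $\theta$-derivatives at fixed $(T_j)$ therefore have local
square-integrable envelopes, and $I$ is smooth.

Let $\psi:\Theta\to\R$ be of class $C^3$, with row gradient $\dot\psi$, and
let $e_1=(1,0,0)^T$. Define
\[
s^2=e_1^TI^{-1}e_1,\qquad v=\dot\psi I^{-1}\dot\psi^T,\qquad
b=\dot\psi I^{-1}e_1/s,\qquad
\eps_n(\theta)=e^\beta s^\alpha n^{1-\alpha/2}.
\]
Here $v$ is the information bound for $\psi$, and $b/\sqrt v$ is the
asymptotic correlation between efficient estimators of $\psi$ and $\omega$.
The probability that $M_n$ lies within one standard error $s/\sqrt n$ of
$\omega$ is $1-e^{-\eps_n}$.

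As in B\"ucher and Segers (2017), the MLE $\hat\theta_n$ is a measurable
maximizer of the likelihood over a fixed compact set $K\subset\Theta$, which
may be arbitrarily large.

\section{Main results}
\label{sec:results}

Let $\phi$ be the standard normal density. For $u>0$ and $a\in\R$, put
\[
q(u,a)=\alpha u^\nu\phi(a-u),\qquad m(a)=\int_0^\infty u^\nu\phi(a-u)\,du,
\]
\[
g_0(a)=\tfrac12\bigl(\sqrt{a^2+4\nu}-a\bigr),\qquad g_*(a)=m'(a)/m(a).
\]
The density proportional to $q(\cdot,a)$ has mode $a+g_0(a)$ and mean
$a+g_*(a)$. Two constants, depending only on $k$, govern the risk:
\[
C_0=\iint\{g_0(a)-\nu/u\}^2q\,du\,da,\qquad
C_*=\iint\{g_*(a)-\nu/u\}^2q\,du\,da.
\]
By Lemma~\ref{lem:g}, they are finite exactly when $k>1/4$, and then
\begin{equation}
C_0-C_*=\alpha\int_\R(g_*-g_0)^2m\,da>0.
\label{eq:gap}
\end{equation}

The corrected estimator has no tuning parameter. It is
\begin{equation}
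\tilde\psi_n=\psi(\hat\theta_n)+\frac{b(\hat\theta_n)\,\hat c}{\sqrt n},
\qquad
\hat c=(g_*-g_0)\Bigl(\hat u-\frac{\hat\nu}{\hat u}\Bigr),\qquad
\hat u=\frac{\sqrt n(\hat\omega_n-M_n)}{s(\hat\theta_n)},
\label{eq:est}
\end{equation}
where $g_*$ and $g_0$ are computed with $\hat\nu=\hat\alpha_n-1$.

\begin{theorem}[Risk expansions]
\label{thm:risk}
Uniformly on compact subsets of $\operatorname{int}K\cap\{k>1/4\}$,
\begin{align*}
n\E_\theta\{\psi(\hat\theta_n)-\psi(\theta)\}^2&=v+b^2C_0\eps_n+o(\eps_n),\\
n\E_\theta\{\tilde\psi_n-\psi(\theta)\}^2&=v+b^2C_*\eps_n+o(\eps_n).
\end{align*}
Uniformly on compact subsets of $\operatorname{int}K\cap\{k\le1/4\}$, both
left-hand sides equal $v+O(n^{-1}\log^Cn)$ for some $C$.
\end{theorem}

\begin{theorem}[Second-order minimax bounds]
\label{thm:lower}
Let $\theta_0\in\operatorname{int}K$ have $k_0>1/4$, and let $V\subset\Theta$
be a neighborhood of $\theta_0$. For an estimator sequence $\psi_n$, put
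\[
\mathcal E=\liminf_{n\to\infty}\ \sup_{\theta\in V}
\frac{n\E_\theta\{\psi_n-\psi(\theta)\}^2-v(\theta)}{\eps_n(\theta)}.
\]
\begin{enumerate}[label=(\roman*)]
\item Every sequence satisfies $\mathcal E\ge b(\theta_0)^2C_*(k_0)$.
\item If each $\psi_n$ is a measurable function of $\hat\theta_n$, then
$\mathcal E\ge b(\theta_0)^2C_0(k_0)$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:risk}, both bounds are attained as $V$ shrinks to
$\theta_0$. Part (ii) shows that no bias correction computed from the fitted
parameters can close the gap.

\begin{corollary}[Deficiency of maximum likelihood]
\label{cor:def}
\begin{enumerate}[label=(\roman*)]
\item Let $\theta\in\operatorname{int}K$, $k>1/4$ and $b\ne0$. Let $d_n\ge0$
be the least integer for which $\psi(\hat\theta_{n+d_n})$ has mean squared
error at most that of $\tilde\psi_n$. Then
\[
d_n\sim\frac{b^2}{v}(C_0-C_*)\,n\eps_n\asymp n^{2-1/(2k)}.
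\]
The condition $b\ne0$ holds for the endpoint, for the shape, and for the
$(1-p)$-quantile of the block maximum except at two values of $p$ at most.
\item Let $V\subset K\cap\{k\le1/4\}$ be open and nonempty. There is a $C$
such that, for large $n$, no estimator lowers the mean squared error of
$\psi(\hat\theta_n)$ by more than $n^{-2}\log^Cn$ throughout $V$.
\end{enumerate}
\end{corollary}

\section{How much do the lower order statistics help at second order?}
\label{sec:r}

Neither the exponent $1-1/(2k)$ nor the constants $C_0$ and $C_*$ involve $r$.
For the shape parameter, the remaining factors have a closed form.

\begin{proposition}[Dependence on $r$]
\label{prop:r}
Let $\varphi(z)=\Gamma(r+1+z)/\{(1+z)\,r!\}$ and
\[
\varrho_r^2=\frac{\{\varphi'(-k)-\varphi(-k)\varphi'(0)\}^2}
{\{\varphi(-2k)-\varphi(-k)^2\}\,(\log\varphi)''(0)},\qquad
J_r=r\nu^2\{\varphi(-2k)-\varphi(-k)^2\}(1-\varrho_r^2).
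\]
Then $\eps_n=J_r^{-1/(2k)}n^{1-1/(2k)}$, and $b^2/v=\varrho_r^2>0$ for
$\psi=k$.
\end{proposition}

\begin{table}[htb]
\centering
\caption{Factors of the relative excess risk for the shape parameter.}
\label{tab}
\begin{tabular}{cc ccc ccc}
\toprule
&&\multicolumn{3}{c}{$J_r^{-1/(2k)}$}&\multicolumn{3}{c}{$\varrho_r^2$}\\
\cmidrule(lr){3-5}\cmidrule(lr){6-8}
$k$&order of $\eps_n$&$r=1$&$r=2$&$r=5$&$r=1$&$r=2$&$r=5$\\
\midrule
0.3&$n^{-2/3}$&2.35&1.69&1.06&0.794&0.800&0.807\\
0.4&$n^{-1/4}$&0.314&0.277&0.232&0.527&0.536&0.544\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} covers the two shapes above $1/4$ in the table of Park et
al.\ (2026). At $k=0.4$, passing from $r=1$ to $r=5$ lowers $v$ by about
$71\%$. It lowers the relative excess risk $\varrho_r^2C_*\eps_n$ by only
about $24\%$. Halving that excess through the sample size takes sixteen times
as many blocks.

\section{Proofs}
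\label{sec:proofs}

Throughout, $N=(N_1,N_2,N_3)^T$ is a standard normal vector.

\subsection{The mode and the mean}

For $g\in\{g_0,g_*\}$ and $B\ge2$, let
$\mathcal R_B(g)=\alpha\int_0^Bu^\nu\E\{g(u+N_1)-\nu/u\}^2du$.

\begin{lemma}[Properties of $g_0$ and $g_*$]
\label{lem:g}
The following hold locally uniformly in $\nu>1$, for $g\in\{g_0,g_*\}$.
\begin{enumerate}[label=(\roman*)]
\item $0<g_*-g_0<1/2$. Moreover, $g$ is positive, decreasing in $a$, and
$1$-Lipschitz in each of $a$ and $\nu$.
\item As $a\to\infty$, $g(a)=\nu/a+O(a^{-3})$ and
$(g_*-g_0)(a)=\nu a^{-3}+O(a^{-5})$.
\item If $\alpha<4$, then $C_0$ and $C_*$ are finite and continuous in
$\alpha$, \eqref{eq:gap} holds, and $\mathcal R_B(g)$ differs from its limit
by $O(B^{\alpha-4})$. If $\alpha\ge4$, they are infinite and
$\mathcal R_B(g)=O(B^{\alpha-4}\log B)$.
\item We have
\[
\alpha\int_0^Bu^\nu\Bigl[\E\{2N_1g(u+N_1)+g(u+N_1)^2\}
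+\frac{2\nu-\nu^2}{u^2}\Bigr]du=\mathcal R_B(g)+O(B^{\alpha-4}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $u$ have density proportional to $q(\cdot,a)$. Integration by parts
gives
\begin{equation}
g_*(a)=\E(u-a)=\E(\nu/u),\qquad \E\{u(u-a)\}=\nu+1.
\label{eq:proj}
\end{equation}
With Jensen's inequality, $\nu<g_*(a+g_*)=\nu+1-\Var u<\nu+1$. Now $g_0$ is
the positive root of $g(a+g)=\nu$, and $0<\partial_\nu g_0<1/2$. This proves
the first claim, and also $g_*'=\Var u-1\in(-1,0)$. The inequality of Brascamp
and Lieb (1976) states that $\Var f\le\E(f'^2/\Phi'')$ under a density
$e^{-\Phi}$ with $\Phi''>0$. Here $\Phi''=1+\nu/u^2$, so
$\Var\log u\le1/\nu$ and $|\partial_\nu g_*|=|\Cov(u,\log u)|\le1$. The claims
for $g_0$ follow from its formula.

(ii) Write $m_\nu(a)=\E(a+N_1)_+^\nu$. Expansion on $|N_1|\le a/2$ gives
$m_\nu(a)=a^\nu\{1+\nu(\nu-1)/(2a^2)+O(a^{-4})\}$. Hence
\[
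g_*=\frac{\nu m_{\nu-1}}{m_\nu}=\frac\nu a-\frac{\nu(\nu-1)}{a^3}+O(a^{-5}),
\qquad g_0=\frac\nu a-\frac{\nu^2}{a^3}+O(a^{-5}).
\]

(iii) By (ii), as $u\to\infty$,
\begin{equation}
\E g(u+N_1)-\nu/u=O(u^{-3}),\qquad
\E\{g(u+N_1)-\nu/u\}^2\sim\nu^2u^{-4}.
\label{eq:gtail}
\end{equation}
The integrand of $\mathcal R_B$ is thus of order $u^{\alpha-5}$ at infinity
and $u^{\alpha-3}$ at zero. Identity \eqref{eq:gap} is Pythagoras' theorem in
$L^2(q)$, by \eqref{eq:proj}.

(iv) Since $\E N_1g(u+N_1)=\E g'(u+N_1)$, the two integrands differ by the
derivative of $2\alpha u^\nu\{\E g(u+N_1)-\nu/u\}$. This function vanishes at
$0$ and is $O(B^{\alpha-4})$ at $B$, by \eqref{eq:gtail}.
\end{proof}

\subsection{Ordinary blocks and edge blocks}
\label{sec:blocks}

All bounds are uniform for $\theta$ in a compact set
$K_0\subset\operatorname{int}K$ and hold for large $n$. We write
$x\lesssim y$ or $x=O^*(y)$ if $|x|\le Cy\log^Cn$ for a constant $C$. A
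quantity that is $O(n^{-j})$ for every $j$ is called \emph{negligible}. Put
$c=\min\{1/4,\min_{K_0}(\alpha-2)/4\}$ and
\[
\eps=\eps_n(\theta),\qquad B=n^{c/12},\qquad \eta=\eps B^\alpha,\qquad
\tau=\eps B^{\alpha-4}+n^{-1}.
\]
If $\alpha<4$, then $\tau/\eps$ decays like a power of $n$. If $\alpha\ge4$,
then $\tau=O(n^{-1})$. In all cases $\tau=O(n^{-2c})=O(B^{-24})$, so
\begin{equation}
\eta(\tau^{1/6}+n^{-1/4})\lesssim\tau,\qquad \eta+n^{-1/2}\lesssim\sqrt\tau.
\label{eq:rates}
\end{equation}

Let $A=A(\theta)$ be the lower triangular Cholesky factor of $I^{-1}$. Its
first row is $(s,0,0)$, and $A^TIA=\Id$, $\dot\psi Ae_1=b$ and
$|\dot\psi A|^2=v$. Let $\lambda_i(h)$ be the log-likelihood of block $i$ at
$\theta+Ah/\sqrt n$. Put $\xi_i=\nabla\lambda_i(0)$ and
$\hat h=\sqrt nA^{-1}(\hat\theta_n-\theta)$. The next lemma is proved in
Appendix~\ref{app:loc}.

\begin{lemma}[Localization]
\label{lem:loc}
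$P_\theta(|\hat h|>\log n)$ is negligible.
\end{lemma}

For each block let $U=\sqrt n\,y_1/s$ and $w=1/U+n^{-1/2}$. Since
$T_1=\eps U^\alpha/n$, the density $f_U$ of $U$ satisfies
\begin{equation}
nf_U(u)=\eps\alpha u^\nu\exp(-\eps u^\alpha/n).
\label{eq:fU}
\end{equation}
A block is an \emph{edge block} if $U\le B$. It is \emph{ordinary} if $U>B$
and $T_r\le\log^2n$. The number $n_e$ of edge blocks satisfies
$\E n_e\le\eta$ and $P(n_e\ge2)\le\eta^2$.

For an ordinary block and $|h|\le\log n$, moving the endpoint changes each
$y_j$ by a factor between $1/2$ and $2$. In \eqref{eq:ll}, a derivative in
$\omega$ costs at most a factor $C/y_1$, and a derivative in $\alpha$ costs a
logarithm. Thus
\begin{equation}
\sup_{|h|\le\log n}|\nabla^j\lambda_i(h)|\lesssim w_i^j,\qquad 1\le j\le4.
\label{eq:env}
\end{equation}
With all sums taken over ordinary blocks, define
\[
Z=\sum\xi_i,\qquad G=\Id+\sum\nabla^2\lambda_i(0),\qquad
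Q=\sum\nabla^3\lambda_i(0),\qquad W=\sum w_i^4,
\]
and put $H=GZ+\frac12Q[Z,Z]$ and $\Xi=|G|+|Q|+W$.

\begin{lemma}[Moments of the ordinary blocks]
\label{lem:mom}
Let $\kappa=\eps\alpha\int_0^Bu^{\nu-2}du$.
\begin{enumerate}[label=(\roman*)]
\item $\E W+\E\Xi^2\lesssim\tau$, and $\E Z_iZ_jZ_l\lesssim\sqrt\tau$ for all
$i,j,l$.
\item $\E(ZZ^T+ZH^T+HZ^T)=\Id+(2\nu-\nu^2)\kappa\,e_1e_1^T+O^*(\tau)$.
\item $\E f(Z)-\E f(N)\lesssim\tau^{1/6}$ for all $1$-Lipschitz $f$.
\end{enumerate}
The same bounds hold when one block is left out of the sums.
\end{lemma}

\begin{proof}
Let $\mu_j=n\E(w^j;U>B)$. Then $\mu_2=O(1)$, and \eqref{eq:fU} gives
\[
\mu_4\le C\eps\int_B^{\sqrt n}u^{\alpha-5}du+C/n\lesssim\tau.
\]
Hence $\mu_3\lesssim\sqrt\tau$ by Cauchy--Schwarz, and $\mu_j\lesssim\tau$ for
$j\ge4$.

Next put $\zeta=n^{-1/2}(1+T_2^{-k})(1+T_r)^2(1+|\log T_1|)$, omitting the
factor with $T_2$ if $r=1$. Differentiating \eqref{eq:ll} gives
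\begin{equation}
\xi=\frac\nu Ue_1+O(\zeta),\qquad
\nabla^2\lambda(0)=-\frac\nu{U^2}e_1e_1^T+O\Bigl(\frac\zeta U+\zeta^2\Bigr).
\label{eq:edge}
\end{equation}
The increments after $T_1$ are independent of $T_1$, and $2k<1$. So
$\E(\zeta^2\mid T_1)\le Cn^{-1}(1+|\log T_1|)^2$ on $\{T_1\le1\}$. In
particular,
\begin{equation}
n\E(|\xi|;U\le u)\lesssim\eps u^\alpha(1/u+n^{-1/2})
\qquad(u\ge B,\ \eps u^\alpha\le n).
\label{eq:partial}
\end{equation}
We know that $\E\xi=0$ and $n\E\xi\xi^T=-n\E\nabla^2\lambda(0)=\Id$. By
H\"older's inequality, the event $T_r>\log^2n$ contributes negligibly to these
expectations. Subtract the contribution of the edge blocks, using
\eqref{eq:fU} and \eqref{eq:edge}. The terms with $\zeta$ contribute
$O^*(\eta n^{-1/2})$, so
\begin{equation}
\E Z\lesssim\eta,\qquad \Cov Z=\Id-\nu^2\kappa e_1e_1^T+O^*(\tau),\qquad
\E G=\nu\kappa e_1e_1^T+O^*(\tau).
\label{eq:means}
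\end{equation}
Here $\kappa\lesssim\eta\lesssim\sqrt\tau$. Also $\E Q\lesssim\mu_3$.

Give the entries of $Z$, $G$ and $Q$ the weights $1$, $2$ and $3$. Every entry
has mean $O^*(\sqrt\tau)$. By independence, \eqref{eq:env} and H\"older's
inequality, a joint cumulant of two or more entries with total weight $j$ is
$O^*(\mu_j)$. Expanding moments into cumulants gives
\[
\E|G|^2+\E|Q|^2\lesssim\tau,\qquad \E Z_iZ_jZ_l\lesssim\sqrt\tau,\qquad
\E(G_{ab}Z_iZ_j)=\E G_{ab}\Cov(Z_i,Z_j)+O^*(\tau).
\]
In the expansion of $\E(Q_{abd}Z_iZ_jZ_l)$, the terms in which $Q$ stands
alone add up to $\E Q_{abd}\,\E Z_iZ_jZ_l\lesssim\tau$. Every other term
contains a cumulant of weight at least $4$. This moment is therefore
$O^*(\tau)$. Together with $\E W\le\mu_4$, $\E W^2\le\mu_8+\mu_4^2$ and
\eqref{eq:means}, this proves (i) and (ii).

For (iii), use Lindeberg's method, replacing the summands of $Z$ one at a time
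by independent copies of $N/\sqrt n$. If the first three derivatives of $f$
are bounded by $1$, the total error is $O^*(\sqrt\tau)$, by \eqref{eq:means}
and the bound on $\mu_3$. Smoothing a Lipschitz function at scale $\tau^{1/6}$
gives the error $O^*(\tau^{1/6}+\tau^{1/2}\tau^{-1/3})$. Finally, leaving out
a block changes \eqref{eq:means} by $O(1/n)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:risk}}

Let $\Omega$ be the event that every block has $T_r\le\log^2n$, that
$|\hat h|$ and $|Z|$ are at most $\log n$, and that the ordinary blocks
satisfy $\sum w_i^2\le\log^2n$. The summands of $Z$ are $O^*(1/B)$, and
$\mu_2=O(1)$. Bernstein's inequality and Lemma~\ref{lem:loc} therefore show
that $P(\Omega^c)$ is negligible. The variables whose expectations we take
below are bounded by powers of $n$, so $\Omega^c$ can be ignored.

On $\Omega$ we have $\Xi\lesssim1$, and $\hat h$ solves the likelihood
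equation. By \eqref{eq:env}, the ordinary blocks contribute
\begin{equation}
Z-\hat h+G\hat h+\tfrac12Q[\hat h,\hat h]+O^*(W)
\label{eq:taylor}
\end{equation}
to that equation. Put $\tilde h=\hat h+\hat ce_1$ and $U_*=\min_iU_i$.

\emph{No edge block.} Here \eqref{eq:taylor} vanishes, so
$\hat h-Z\lesssim\Xi$. Also $\hat u=(U_*+\hat h_1)s/s(\hat\theta_n)$, and
$\hat\theta_n-\theta\lesssim n^{-1/2}$. Substituting into \eqref{eq:taylor}
and using Lemma~\ref{lem:g}(ii), we obtain
\begin{equation}
\hat h=Z+H+O^*(\Xi^2+W),\qquad \hat c=\nu U_*^{-3}+O^*(W).
\label{eq:none}
\end{equation}
The term $\nu U_*^{-3}$ has square $O(W)$. We claim that its cross moment is
also small:
\begin{equation}
\E(ZU_*^{-3};n_e=0)\lesssim\tau.
\label{eq:cross}
\end{equation}
Since $\eps U_*^\alpha$ is standard exponential, it suffices to consider
$U_*=u>B$ with $\eps u^\alpha\le\log^2n$. Given $U_*=u$, one block has $U=u$,
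and the others are independent and conditioned on $U>u$. By $\E\xi=0$,
\eqref{eq:env} and \eqref{eq:partial}, we get
$\E(Z\mid U_*=u)\lesssim1/u+n^{-1/2}$. So the left-hand side of
\eqref{eq:cross} is $O^*(\mu_4)$, up to a negligible term.

\emph{One edge block.} Let $U$ refer to this block. If $r\ge2$, we may assume
that it has $T_2\ge n^{-1/2}$, at the cost of an event of probability at most
$\eta n^{-1/2}$. Then $1/y_j\le Cn^{1/4}$ for $j\ge2$. With
$t=U+\hat h_1>0$, the block contributes
\[
\frac\nu te_1+O^*\{n^{-1/4}(1+1/t)\}
\]
to the likelihood equation. The first coordinate of the equation gives
$1/t\lesssim1$. Consequently
\[
\hat h=Z'+\frac\nu te_1,\qquad Z'=Z+O^*(\Xi+n^{-1/4}).
\]
Thus $t-\nu/t=U+Z_1'$, which means that $\nu/t=g_0(U+Z_1')$. Since
$\hat u=t\{1+O^*(n^{-1/2})\}$ and $t\le2B$, we also have
$\hat u-\hat\nu/\hat u=U+Z_1'+O^*(n^{-1/4})$. By Lemma~\ref{lem:g}(i), both
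pairs $(h,g)=(\hat h,g_0)$ and $(h,g)=(\tilde h,g_*)$ satisfy
\begin{equation}
h=Z+g(U+Z_1)e_1+O^*(\Xi+n^{-1/4}).
\label{eq:one}
\end{equation}

\emph{Taking expectations.} The part of $\Omega$ not covered by these two
cases has probability $O^*(\tau)$, and $h\lesssim1$ there. The edge block is
independent of the others, so Lemma~\ref{lem:mom}(i) gives
$\E(\Xi;n_e=1)\lesssim\eta\sqrt\tau$. Put
\[
F(u,z)=g(u+z_1)(ze_1^T+e_1z^T)+g(u+z_1)^2e_1e_1^T.
\]
From \eqref{eq:none}--\eqref{eq:one} and \eqref{eq:rates},
\[
\E hh^T=\E(ZZ^T+ZH^T+HZ^T)+\E\{F(U,Z);n_e=1\}+O^*(\tau).
\]
On $|z|\le\log n$, the function $F(u,\cdot)$ and its Lipschitz constant are
$O^*(1)$, uniformly in $u>0$. Condition on the edge block. Dropping the
requirement that no other block be an edge block costs $O^*(\eta^2)$.
Replacing $Z$ by $N$ then costs $O^*(\eta\tau^{1/6})$, by
Lemma~\ref{lem:mom}(iii) applied after projecting $z$ onto that ball. Hence,
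by \eqref{eq:fU},
\[
\E\{F(U,Z);n_e=1\}=\eps e_1e_1^T\,\alpha\int_0^Bu^\nu
\E\{2N_1g(u+N_1)+g(u+N_1)^2\}\,du+O^*(\tau).
\]
Lemmas~\ref{lem:mom}(ii) and~\ref{lem:g}(iv) now give
\[
\E hh^T=\Id+\eps\mathcal R_B(g)\,e_1e_1^T+O^*(\tau).
\]

On $\Omega$, the error of either estimator, multiplied by $\sqrt n$, is
\[
\dot\psi Ah+\tfrac12n^{-1/2}\ddot\psi[A\hat h,A\hat h]
+O^*(n^{-1}+n^{-1/2}\hat c).
\]
The two cases above show that $\E|\hat h-Z|+\E\hat c\lesssim\sqrt\tau$. The
third moments of $Z$ are $O^*(\sqrt\tau)$ as well. So the cross terms in the
square have expectation $O^*(n^{-1/2}\sqrt\tau)=O^*(\tau)$, and the normalized
risk is $v+b^2\eps\mathcal R_B(g)+O^*(\tau)$. Lemma~\ref{lem:g}(iii) yields
both parts of the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\pi$ be a probability density that is the square of a smooth function
supported in the unit ball. With $\delta=(\log n)^{-2}$, draw $\theta$ from
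$\pi_n(\theta)=\delta^{-3}\pi\{(\theta-\theta_0)/\delta\}$. In this
subsection $P$ and $\E$ refer to the joint law of $\theta$ and the data, and
$\eps=\eps_n(\theta_0)$. In limits, $\alpha$, $\nu$ and $b$ take their values
at $\theta_0$. Since $\eps_n(\theta)/\eps\to1$ uniformly on the support of
$\pi_n$, it suffices to bound $\liminf\eps^{-1}\E(D^2-v)$ from below, where
$D=\sqrt n\{\psi_n-\psi(\theta)\}$. We may assume that $\E D^2<\infty$.

Let $\Delta=\sum_{i=1}^n\xi_i$. Let $\hat\omega^-$ be the MLE of $\omega$
after deletion of the block containing $M_n$, and put
\[
u_n=\sqrt n(\omega-M_n)/s(\theta_0),\qquad
a_n=\sqrt n(\hat\omega^--M_n)/s(\theta_0).
\]
Note that $a_n$ depends on the data alone.

\begin{lemma}[The rare event]
\label{lem:rare}
Let $\mathcal I\subset(0,\infty)$ be a compact interval of positive length.
Then $\eps^{-1}P(u_n\in\mathcal I)\to\int_{\mathcal I}\alpha u^\nu du$. Given
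$u_n\in\mathcal I$, the variables $|\Delta|^2$ are uniformly integrable and
\[
(u_n,a_n,\Delta,\hat h)\rightsquigarrow
\bigl(u,\ u+N_1,\ N+(\nu/u)e_1,\ N+g_0(u+N_1)e_1\bigr),
\]
where $u$ is independent of $N$ and has density proportional to $u^\nu$ on
$\mathcal I$.
\end{lemma}

\begin{proof}
The statements about $u_n$ hold because $\eps_n(\theta)U_*^\alpha$ is standard
exponential. Condition on $\theta$ and on the block containing $M_n$. The
other blocks then have their original law, conditioned on an event whose
probability tends to $1$ uniformly. Such conditioning preserves weak limits
and uniform integrability.

Under their original law, the score sum $\Delta^-$ of these blocks equals
their sum $Z$ with probability tending to $1$. It converges to $N$ by
Lemma~\ref{lem:mom}(iii). Since $\E|\Delta^-|^2\to3$, its square is uniformly
integrable. By \eqref{eq:none}, $a_n-u_n=\Delta_1^-+o_P(1)$. By
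\eqref{eq:edge}, the score of the deleted block differs from $(\nu/u_n)e_1$ by
$o(1)$ in $L^2$. The limit of $\hat h$ follows from \eqref{eq:one}, because
$P(\Omega^c)=o(\eps)$.
\end{proof}

The MLE cannot detect this event, in the following sense. The proof is in
Appendix~\ref{app:blind}.

\begin{lemma}[Asymptotic independence]
\label{lem:blind}
The total variation distance between the law of $\hat\theta_n$ under $P$ and
its law given $u_n\in\mathcal I$ tends to $0$.
\end{lemma}

\emph{A van Trees identity.} Let $f$ be an $\R^3$-valued function of $\theta$
and the data that is $C^1$ in $\theta$ and, on the support of $\pi_n$, bounded
with bounded derivative. With $p_\theta^n$ the density of the sample, put
\[
\mathcal Df=n^{-1/2}\{\operatorname{div}_\theta f
+f^T\nabla_\theta\log(\pi_np^n_\theta)\}.
\]
Because $\nu>1$, the density $p_\theta^n$ is $C^1$ in $\theta$, also across
the endpoint. Integration by parts in $\theta$ gives
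\begin{equation}
\E(D\,\mathcal Df)=\E(\dot\psi f).
\label{eq:parts}
\end{equation}
For $f_0=I^{-1}\dot\psi^T$ we have $\mathcal Df_0=\dot\psi A\Delta+t_0$, where
$t_0$ depends only on $\theta$ and $\E t_0^2=O(n^{-1}\delta^{-2})$. Thus
$\E(\mathcal Df_0)^2=\E v+\E t_0^2$. Writing $R=D-\mathcal Df_0$, we find from
\eqref{eq:parts} that
\begin{equation}
\E(D^2-v)=\E R^2-\E t_0^2.
\label{eq:trees}
\end{equation}
As $k_0>1/4$, $\E t_0^2=o(\eps)$. It remains to bound $\E R^2$.

\emph{Part (i).} For $\chi\in C_c^\infty((0,\infty)\times\R)$, take
$f_1=\chi(u_n,a_n)A(\theta_0)e_1$. Then
\[
\mathcal Df_1=\partial_u\chi(u_n,a_n)
+\chi(u_n,a_n)\{(e_1+o(1))^T\Delta+t_1\},
\]
where $t_1$ depends only on $\theta$ and $\E t_1^2\to0$. Since
$P_\theta(u_n\in\mathcal I)=O(\eps)$ uniformly, $t_0$ and $t_1$ also tend to
$0$ in $L^2$ given $u_n\in\mathcal I$. Define
\[
\mathcal S\chi=q^{-1}\partial_u(q\chi)=\partial_u\chi+(a-u+\nu/u)\chi,
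\]
and use the inner product of $L^2(q)$. Lemma~\ref{lem:rare} and
\eqref{eq:parts} give $\eps^{-1}\E(\mathcal Df_1)^2\to\|\mathcal S\chi\|^2$
and
\[
\eps^{-1}\E(R\,\mathcal Df_1)\to
b\iint\{\chi-(a-u+\nu/u)\mathcal S\chi\}\,q\,du\,da
=b\,\langle g_*-\nu/u,\mathcal S\chi\rangle.
\]
The last step uses $\int(a-u)\partial_u(q\chi)\,du=\int q\chi\,du$ and
$\int\partial_u(q\chi)\,du=0$. Since
$R^2\ge2R\,\mathcal Df_1-(\mathcal Df_1)^2$,
\[
\liminf\eps^{-1}\E R^2\ge
2b\,\langle g_*-\nu/u,\mathcal S\chi\rangle-\|\mathcal S\chi\|^2.
\]
A function orthogonal to every $\mathcal S\chi$ has vanishing distributional
derivative in $u$, so it depends on $a$ alone. By \eqref{eq:proj},
$g_*-\nu/u$ is orthogonal to all such functions. It therefore lies in the
closure of the linear space $\{\mathcal S\chi\}$. The supremum over $\chi$ of
the right-hand side is then $b^2\|g_*-\nu/u\|^2=b^2C_*$.

\emph{Part (ii).} Pass to a subsequence that realizes
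$\liminf\eps^{-1}\E R^2$. We may assume that this limit is finite, so that
$R\to0$ in probability. Write
\[
R=\sqrt n\{\psi_n-\psi(\hat\theta_n)\}
+\bigl[\sqrt n\{\psi(\hat\theta_n)-\psi(\theta)\}-\dot\psi A\Delta-t_0\bigr].
\]
The bracket tends to $0$ in probability by \eqref{eq:none}, and hence so does
the first term. That term is a function of $\hat\theta_n$. By
Lemma~\ref{lem:blind}, it still tends to $0$ given $u_n\in\mathcal I$. Under
this conditioning, Lemma~\ref{lem:rare} gives
$R\rightsquigarrow b\{g_0(u+N_1)-\nu/u\}$. By Fatou's lemma,
\[
\liminf\eps^{-1}\E R^2\ge
b^2\int_{\mathcal I}\alpha u^\nu\E\{g_0(u+N_1)-\nu/u\}^2du.
\]
Letting $\mathcal I$ increase to $(0,\infty)$ gives $b^2C_0$.\qed

\subsection{Proofs of Proposition~\ref{prop:r} and Corollary~\ref{cor:def}}

By scale equivariance we may take $\beta=0$. Let
$f(t)=(\nu t^{-k},\,1,\,k+k\log t)^T$ and $T_0=0$. The score is the sum over
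$j\le r$ of the martingale differences $f(T_j)-\int_{T_{j-1}}^{T_j}f$; this is
the decomposition of Park et al.\ (2026). Integration by parts against the
exponential law of $T_j-T_{j-1}$, as in Efron and Johnstone (1990), shows that
the $j$th difference has covariance $\E f(T_j)f(T_j)^T$.

Hence $I=r\E f(\bar T)f(\bar T)^T$, where $\bar T$ is chosen uniformly from
$T_1,\dots,T_r$. Its moments are
$\E\bar T^z=r^{-1}\sum_j\Gamma(j+z)/\Gamma(j)=\varphi(z)$. Eliminating the
constant coordinate of $f$ leaves the Schur complement
$r\Cov\{(\nu\bar T^{-k},k\log\bar T)^T\}$. Its squared correlation is
$\varrho_r^2$, which is positive because both coordinates are strictly
monotone in $\bar T$. Inverting this $2\times2$ matrix gives $s^{-2}=J_r$, and
$b^2/v=\varrho_r^2$ for the shape. This proves the proposition.

The formula for $d_n$ follows by equating the two mean squared errors given by
Theorem~\ref{thm:risk} at sample sizes $n+d_n$ and $n$. For the endpoint,
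$b=s$. The $(1-p)$-quantile is $\omega-e^{k(x-\beta)}$ with
$x=\log\{-\log(1-p)\}$. For this functional $be^{-kx}$ equals $se^{-kx}$ plus
an affine function of $x$. It is strictly convex and has at most two zeros.

For Corollary~\ref{cor:def}(ii), apply \eqref{eq:trees} with a fixed prior
supported in $V$. Every estimator satisfies $\E(D^2-v)\ge-C/n$, and comparison
with the last statement of Theorem~\ref{thm:risk} finishes the proof.\qed

\section{Discussion}

The constant $C_*$ has an interpretation in terms of Fisher information. Near
the endpoint, distances $u$ occur with intensity proportional to $u^\nu$ and
have location score $\nu/u$. The other blocks locate the endpoint only up to a
normal error, so the statistician sees $a=u+N_1$, whose score is $g_*(a)$.
Then $C_*$ is the information lost by this blurring. The defining integral
diverges at $u=0$ when $k\ge1/2$, where differentiability in quadratic mean
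fails. It diverges at $u=\infty$ when $k\le1/4$, where observations within a
few standard errors of the endpoint no longer dominate the second-order risk.

Our statements are asymptotic, and concern squared loss in the exact model
with fixed $r$. We have not studied the size of the improvement in small
samples. By Lemma~\ref{lem:g}(i), the correction always moves the MLE by less
than half an estimated standard error. The logarithmic factor for $k\le1/4$
has not been optimized. If the $r$GEV law holds only approximately, the
approximation error must be weighed against $\eps_n$.

\section{Conclusion}

The regular range of the $r$GEV model contains a second threshold, $k=1/4$,
which is the same for every $r$. Above it, the information bound is approached
at the rate $n^{1-1/(2k)}$, and reducing the data to the MLE wastes an
unbounded number of blocks. Keeping the largest observation as well is enough
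to attain the second-order minimax risk.

\appendix
\section*{Appendices}

\section{Localization of the maximum likelihood estimator}
\label{app:loc}

\begin{proof}[Proof of Lemma~\ref{lem:loc}]
We use a standard bracketing argument (cf.\ Wong and Shen, 1995). The three
quantiles $z_t=\omega-(e^{-\beta}t)^k$, $t=1,2,4$, of the block maximum
determine $\theta$ smoothly, since $2^k=(z_2-z_4)/(z_1-z_2)$. Near these
points the GEV density is bounded below, uniformly on $K$. Hence
$|\theta-\theta'|$ is at most a constant times the Kolmogorov distance between
the two GEV laws, and so
\[
\int\sqrt{p_\theta p_{\theta'}}\le1-c_1|\theta-\theta'|^2,
\qquad\theta,\theta'\in K,
\]
for some $c_1>0$. Since $\alpha>2$, the density $p_\theta$ is $C^1$ in
$\theta$. On the convex hull of $K$, its gradient is bounded by an integrable
function
\[
\bar p(x)=C(1+|x_r|)^Ce^{-x_r^2/C}\,\mathbf 1(x_r<\dots<x_1<C).
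\]

Choose an $n^{-2}$-net $\{\theta_j\}$, with $O(n^6)$ points, in the set
$\{\theta'\in K:\sqrt n|A^{-1}(\theta'-\theta)|>\log n\}$. Put
$f_j=p_{\theta_j}+n^{-2}\bar p$. If $\hat\theta_n$ lies in this set, then for
some $j$ the product of $f_j/p_\theta$ over the sample is at least $1$. By
Markov's inequality, for each $j$ this has probability at most
\[
\Bigl(\int\sqrt{f_jp_\theta}\Bigr)^n\le
\Bigl(1-\frac{c_2\log^2n}n+\frac Cn\Bigr)^n\le e^{C-c_2\log^2n}.
\]
The sum over $j$ is negligible.
\end{proof}

\section{The maximum likelihood estimator on the rare event}
\label{app:blind}

\begin{proof}[Proof of Lemma~\ref{lem:blind}]
Generate the data as $\omega-(e^{-\beta}T_{ij})^k$, with the array
$\mathbf T=(T_{ij})$ independent of $\theta$. The idea is that, for fixed
$\mathbf T$, the map $\theta\mapsto\hat\theta_n$ is close to the identity in
$C^1$.

Let $T_*=\min_iT_{i1}$. Since $U_*=\{nT_*/\eps_n(\theta)\}^k$, the event
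$\{u_n\in\mathcal I\}$ differs from $E_n=\{(nT_*/\eps)^{k_0}\in\mathcal I\}$
by a set of probability $o(\eps)$. Under both $P$ and $P(\cdot\mid E_n)$, the
parameter has density $\pi_n$ and is independent of $\mathbf T$. It suffices
to show that under both, the law of $\hat\theta_n$ is within $o(1)$ of $\pi_n$
in total variation. We treat $P(\cdot\mid E_n)$. For $P$, omit everything that
concerns the exceptional block.

Call the block containing $T_*$ exceptional. The others have their original
law up to $o(1)$ in total variation. With probability tending to $1$, they all
satisfy $T_1\ge1/(n\log n)$ and $T_r\le\log^2n$. They are then ordinary for
every $\theta$ in the ball $V_n=\{|\theta-\theta_0|\le\delta\}$. Let
$S(\theta,h)$ be the sum of their gradients $\nabla\lambda_i(h)$, viewed as a
function of $\theta$ at fixed $\mathbf T$.

The process $S(\theta,0)$ and each of its $\theta$-derivatives are normalized
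sums of independent centered variables, with bounded variances on a fixed ball
around $\theta_0$. Sobolev's embedding theorem shows that its $C^1$ norm is
$O_P(1)$. The uniform law of large numbers gives
$\partial_hS(\theta,0)=-\Id+o_P(1)$ and $\sum w_i^2=O_P(1)$, uniformly in
$\theta$. At fixed $\mathbf T$ we have $\partial_\theta\log y_j\lesssim1$, so
\eqref{eq:env} remains valid after one differentiation in $\theta$. Since
$\max w_i\le2/B$, it follows that, uniformly for $\theta\in V_n$ and bounded
$h$,
\[
\partial_hS(\theta,h)=-\Id+o_P(1),\qquad
\partial_\theta S(\theta,h)=O_P(\log^Cn).
\]

For the exceptional block, $U=U(\theta)$ stays in a compact subset of
$(0,\infty)$. With probability tending to $1$, this block has
$T_r\le\log^2n$ and, if $r\ge2$, $T_2\ge n^{-1/2}$. Fix a large $L$ and let
$\mathcal H_\theta=\{|h|\le L,\ U+h_1\ge1/L\}$. On this convex set,
\eqref{eq:ll} shows that $\lambda(h)-\lambda(0)$ is within $o(1)$ of
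$\nu\log(1+h_1/U)$ in $C^2$, and that
$\partial_\theta\nabla\lambda(h)\lesssim1$.

Thus, uniformly on $V_n$, the local log-likelihood ratio is within $o_P(1)$,
in $C^2(\mathcal H_\theta)$, of
\[
h^TS(\theta,0)-\tfrac12|h|^2+\nu\log(1+h_1/U).
\]
This function has Hessian at most $-\Id$ and maximizer
$S(\theta,0)+g_0\{U+S_1(\theta,0)\}e_1$. Given $\epsilon>0$, we can therefore
choose $L$ so that the following holds for large $n$, on a set of arrays
$\mathbf T$ of probability at least $1-\epsilon$. For every $\theta\in V_n$,
the likelihood equation has exactly one root $h(\theta)$ in
$\mathcal H_\theta$, and this root is interior. By the implicit function
theorem it is $C^1$, with $\partial_\theta h\lesssim1$. By
Lemma~\ref{lem:rare}, or by \eqref{eq:none} under $P$, we can also ensure that
$\hat h$ is a root in $\mathcal H_\theta$ with probability at least
$1-\epsilon$.

Outside an event of probability $2\epsilon$, we then have
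$\hat\theta_n=\Phi(\theta)$, where
$\Phi(\theta)=\theta+A(\theta)h(\theta)/\sqrt n$. Uniformly on $V_n$,
$|\Phi(\theta)-\theta|=o(\delta)$ and $\partial\Phi=\Id+o(1)$. As $V_n$ is
convex, $\Phi$ is injective. By change of variables, the total variation
distance between $\pi_n$ and its image under $\Phi$ is at most
\[
\int_{V_n}\bigl|\pi_n(\theta)-\pi_n\{\Phi(\theta)\}\det\partial\Phi(\theta)
\bigr|\,d\theta=o(1).
\]
Averaging over $\mathbf T$ and letting $\epsilon\downarrow0$ completes the
proof.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep2pt}
\item Akahira M, Takeuchi K (1995) \emph{Non-Regular Statistical Estimation}.
Springer.
\item Belzile LR, Davison AC (2022) Improved inference on risk measures for
univariate extremes. \emph{Ann Appl Stat} 16. arXiv:2007.10780.
\item Bobrovsky BZ, Mayer-Wolf E, Zakai M (1987) Some classes of global
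Cram\'er--Rao bounds. \emph{Ann Stat} 15.
\item Brascamp HJ, Lieb EH (1976) On extensions of the Brunn--Minkowski and
Pr\'ekopa--Leindler theorems. \emph{J Funct Anal} 22.
\item B\"ucher A, Segers J (2017) On the maximum likelihood estimator for the
generalized extreme-value distribution. \emph{Extremes} 20.
\item Carl DL, Padoan SA, Rizzelli S (2025) Asymptotic theory for the
likelihood-based block maxima method in time series. arXiv:2506.17448.
\item Dombry C, Ferreira A (2019) Maximum likelihood estimators based on the
block maxima method. \emph{Bernoulli} 25.
\item Efron B (1975) Defining the curvature of a statistical problem.
\emph{Ann Stat} 3.
\item Efron B, Johnstone IM (1990) Fisher's information in terms of the hazard
rate. \emph{Ann Stat} 18.
\item Fisher RA (1934) Two new properties of mathematical likelihood.
\emph{Proc R Soc Lond A} 144.
\item Ghosh JK, Subramanyam K (1974) Second order efficiency of maximum
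likelihood estimators. \emph{Sankhy\=a A} 36.
\item Gill RD, Levit BY (1995) Applications of the van Trees inequality: a
Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.
\item Gupta S, Lee JCH, Price E, Valiant P (2022) Finite-sample maximum
likelihood estimation of location. \emph{Adv Neural Inf Process Syst} 35.
\item Hall P, Wang JZ (2005) Bayesian likelihood methods for estimating the
end point of a distribution. \emph{J R Stat Soc B} 67.
\item Hodges JL, Lehmann EL (1970) Deficiency. \emph{Ann Math Stat} 41.
\item Park J, Shin Y, Park J-S (2026) Fisher information and differentiability
for $r$-largest generalized extreme-value models. arXiv preprint.
\item Pfanzagl J, Wefelmeyer W (1978) A third-order optimum property of the
maximum likelihood estimator. \emph{J Multivar Anal} 8.
\item Pitman EJG (1939) The estimation of the location and scale parameters of
a continuous population of any given form. \emph{Biometrika} 30.
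\item Smith RL (1985) Maximum likelihood estimation in a class of nonregular
cases. \emph{Biometrika} 72.
\item Smith RL (1986) Extreme value theory based on the $r$ largest annual
events. \emph{J Hydrol} 86.
\item Tawn JA (1988) An extreme-value theory model for dependent observations.
\emph{J Hydrol} 101.
\item Wong WH, Shen X (1995) Probability inequalities for likelihood ratios
and convergence rates of sieve MLEs. \emph{Ann Stat} 23.
\end{list}

\end{document}
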